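# Minimax Regret for Online Contract Design with Unknown Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal repeatedly contracts with an agent who exerts hidden effort on $k$ tasks, and she observes only effort plus noise. She knows neither the cost of effort nor the noise law, and she competes with the best of all contracts with payments in $[0,H]$. We show that the minimax regret is $\widetilde\Theta(T^{k/(k+1)})$ once $H$ exceeds a constant, which gives $\widetilde\Theta(\sqrt T)$ for a single task. The cost may be any Lipschitz function, and the noise ranges over a nonparametric class containing the Gaussian. Our algorithm, *TIDE*, recovers both from the contracts at which the agent is indifferent between distant effort levels. A condition on the cap is necessary: at $H=1$ the regret is $\Omega(T^{(k+1)/(k+2)})$, although it remains polynomially sublinear.

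## 1 Introduction

Performance pay rests on noisy measurements. A firm sees sales, ratings or test scores, but not the work behind them. The textbook model writes measured output as hidden effort plus noise [8, 9]. Its optimal contract depends on the agent's costs and on the fine shape of the noise density, and a firm usually knows neither. We ask how much it must lose while learning.

In each round the principal posts a payment rule $f:\mathbb R^k\to[0,H]$. The agent chooses the effort vector that maximizes expected pay minus cost, and the principal observes the resulting output. The benchmark is the best measurable payment rule. There is a continuum of actions and outcomes, so the contract space is infinite-dimensional.

General results give little here. With $m$ outcomes and no structure, regret is $\Omega(T^{1-1/(m+2)})$ [16]. Chen et al. [4] asked whether standard economic assumptions allow regret $O(T^c)$ with a constant $c<1$. The known positive answers for nonlinear contracts and a continuum of actions assume diminishing returns, through either a concavity condition on the output distribution [4] or a strongly convex cost [18]. The first condition already fails for Gaussian noise. To our knowledge, it was open whether the additive model is polynomially learnable without such conditions, and its optimal rate was unknown even for convex costs.

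Our starting point is that the agent knows the noise law and acts on it. A suitably convex contract makes him choose between no effort and full effort, and logarithmically many outputs reveal his choice. Since the two output laws are translates of each other, a periodic bonus shifts his comparison by exactly the probability of one small cube. Bisection measures that probability to high precision. An $L^1$ error of $h^2$ then takes $\widetilde O(h^{-k})$ rounds, whereas ordinary density estimation takes order $h^{-k-4}$ samples.

TIDE uses the estimated density to design a second family of contracts, which compare a small region of efforts with a distant corner of the action space. These comparisons yield a surrogate cost. The surrogate may be far from the true cost, but it predicts the agent's optimal *value* under every relevant contract. That suffices to compute a near-optimal contract by linear programming.

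**Main results.**

1. **Algorithm and regret upper bound.** For every cap $H$ above a constant, TIDE has regret $\widetilde O(T^{k/(k+1)})$ with high probability. It finds an $\varepsilon$-optimal contract in $\widetilde O(\varepsilon^{-k})$ rounds and runs in polynomial time for fixed $k$. All posted contracts obey the same cap as the benchmark.
2. **Matching lower bound.** Both rates are optimal up to logarithmic factors, even for a known, strongly convex cost.
3. **The role of the cap.** At $H=1$ the regret is $\Omega(T^{(k+1)/(k+2)})$. For every $H\ge1$, regret $\widetilde O(T^{1-1/(4k+5)})$ is attainable.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 describes TIDE, Section 5 states the guarantees, and Section 6 discusses their scope. Appendix A contains the full proofs.

## 2 Related Work

**Online contract design.** Ho, Slivkins and Vaughan [7] introduced the problem. Zhu et al. [16] proved that sample complexity is exponential in the number of outcomes, and that the regret for linear contracts is $\widetilde\Theta(T^{2/3})$. Ai, Simchi-Levi and Zhong [1] study the minimax rate for unrestricted bounded contracts. Bacchiocchi et al. [2] obtain $\widetilde O(T^{4/5})$ regret for a constant number of actions.

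**Continuous effort.** Chen et al. [4] give polynomial query complexity under stochastic dominance and the concavity of distribution function property (CDFP). The closest rate is due to Zuo [18], who learns an $\varepsilon$-optimal monotone contract from $\widetilde O(\varepsilon^{-6})$ samples. He assumes one-dimensional effort, strongly convex cost and concave expected output, but not additive noise. For one task in our model we obtain $\widetilde O(1/\varepsilon)$, with no convexity or monotonicity.

**Indifference search and location families.** Bisection on a follower's response goes back at least to Letchford, Conitzer and Munagala [12]. Poiani, Bernasconi and Celli [13] combine it with a commitment phase to get $\sqrt T$ regret for two actions and one hidden cost parameter. Reusing one noise sample at all unplayed actions appears in performative prediction [10] and in pricing with allocation [15]. The latter also bounds errors in optimal value without tracking where the optimizer switches. Our planning step uses both devices, together with the per-action programs of [6] and the robustification of [5]. Theorem 3 uses responses as subgradients, as in [14].

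**Table 1.** Comparison with the closest settings.

| Work | Actions | Contracts | Structure | Guarantee |
|---|---|---|---|---|
| [16] | Arbitrary | Bounded, $m$ outcomes | None | Regret $T^{1-\Theta(1/m)}$ |
| [4] | Continuum | Bounded, $m$ outcomes | Dominance and CDFP | Polynomial queries |
| [18] | Interval | Monotone | Diminishing returns | $\widetilde O(\varepsilon^{-6})$ queries |
| [13] | Two | $m$ outcomes | One hidden cost | Regret $\Theta(\sqrt T)$ |
| **This paper** | $[0,1]^k$ | All $f:\mathbb R^k\to[0,H]$ | Additive noise, $H\ge H_0$ | Regret $\widetilde\Theta(T^{k/(k+1)})$ |

## 3 Problem Setup

### 3.1 Model and regret criterion

The effort set is $A=[0,1]^k$. Effort $a$ costs the agent $c(a)$ and produces output $Y=a+Z$, where $Z$ has density $p$. The principal receives a known Borel reward $r(Y)\in[0,1]$. A *contract* is a Borel function $f:\mathbb R^k\to[0,H]$, where $H\ge1$. Define

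$$g_f(a)=\mathbb E f(a+Z),\qquad U(f)=\max_{a\in A}\{g_f(a)-c(a)\},\qquad \pi(f,a)=g_r(a)-g_f(a).$$

These are the expected payment, the agent's value and the principal's utility. Let $\mathrm{BR}(f)$ be the set of maximizers in $U(f)$, and let

$$\mathrm{OPT}=\sup_f\max_{a\in \mathrm{BR}(f)}\pi(f,a)\in[0,1].$$

In round $t$ the principal posts $f_t$, the agent chooses $a_t\in\mathrm{BR}(f_t)$, and the principal observes only $Y_t=a_t+Z_t$. Each $Z_t$ is a fresh draw from $p$. The regret is

$$R_T=\sum_{t=1}^T\bigl(\mathrm{OPT}-\pi(f_t,a_t)\bigr).$$

The upper bounds allow arbitrary tie-breaking. The lower bounds hold even when ties favor the principal. We write $S(y)=\sum_i y_i$ and $\mathbf 1=(1,\dots,1)$.

### 3.2 Assumptions

The principal knows a constant $L\ge1$ for which the following hold.

**Assumption 1 (Cost).** We have $c\ge0$, $c(0)=0$, and $|c(a)-c(a')|\le L\|a-a'\|_1$.

**Assumption 2 (Noise).** We have $\mathbb EZ=0$ and $\mathbb E\exp(\|Z\|_1/L)\le2$. The density $p$ is $C^2$ and satisfies $\nabla^2p\succeq-Lp\,I$.

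### 3.3 Discussion of the assumptions

**Cost.** The cost need not be convex, monotone, differentiable or separable across tasks. Payments are nonnegative and zero effort is free, so the agent always participates.

**Noise.** The Hessian condition rules out sharp peaks. For suitable $L$, Assumption 2 covers nondegenerate Gaussians, products of logistic densities, and compactly supported densities such as the normalized $\prod_i(1-u_i^2)_+^4$. It also covers the sum of a Gaussian and any independent, centered, bounded vector. The density may therefore be multimodal, with dependent coordinates.

### 3.4 A simple example without diminishing returns

Additive models are known to fit poorly with CDFP [11]. Take $k=1$, standard Gaussian noise, and any strictly increasing cost. CDFP asks that $\mathbb P(a+Z\ge y)$ be concave as a function of $c(a)$. Applied to the efforts $0,\frac12,1$, it implies

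$$\mathbb P(Z\ge y-\tfrac12)\ge \frac{c(1/2)}{c(1)}\,\mathbb P(Z\ge y-1)\quad\text{for all }y.$$

This fails for large $y$, because the ratio of the two tail probabilities tends to zero.

## 4 Algorithm: TIDE

*Translation and Indifference Elicitation* (TIDE) takes a small resolution $h$ and a failure probability $\alpha$. Set

$$\omega=\frac1{8(L+k)},\qquad \Lambda_1=\frac{30L}{\omega^2},\qquad \Lambda_2=C_2\sqrt H,\qquad \delta=C_3h^2,\qquad \rho=1+L\log\frac2{h^2}.$$

The constants $C_2=C_2(k,L)$ and $C_3=C_3(k,L,H)$ are fixed in Appendix A. Elsewhere, $C$ denotes a constant depending only on $k,L,H$. For $j\in\mathbb Z^k$ let $Q_j=h(j+[-\frac12,\frac12)^k)$, and let $J=\{j:\|j\|_\infty\le\rho/h\}$.

**Bisection.** To *test* a contract, post it for $C\log(1/(h\alpha))$ rounds. Report "high" if the average of $S(Y)$ exceeds $3k/16$, and "low" otherwise. To *bisect* a family of contracts indexed by $t$ in an interval, test the midpoint. Keep the lower half after "high" and the upper half after "low". Return the midpoint once the length is at most $h^2/|J|$.

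**Noise probes.** Let $\psi_j$ be the indicator of $\bigcup_{n\ge1}(Q_j+n\mathbf 1)$.

> **Translation identity.** For every $u$, we have $\psi_j(u+\mathbf 1)-\psi_j(u)=\mathbb 1\{u\in Q_j\}$. Hence $g_{\psi_j}(\mathbf 1)-g_{\psi_j}(0)=\mathbb P(Z\in Q_j)$.

For $\psi=0$ and for each $\psi=\psi_j$ with $j\in J$, bisect the family

$$f_{\psi,t}(y)=\psi(y)+\Lambda_1\bigl(2-\cos(\omega S(y))+t\sin(\omega S(y))\bigr),\qquad t\in[-1,1].\tag{1}$$

Call the result $\hat t_\psi$. Normalize the numbers $(\hat t_0-\hat t_{\psi_j})_+$ to a probability vector $(\hat m_j)_{j\in J}$. With $B(u)=\prod_i(1-|u_i|)_+$, define

$$\hat p(u)=\sum_{j\in J}\hat m_j\,h^{-k}B(u/h-j),\qquad \hat g_f(a)=\int f(a+u)\hat p(u)\,du.\tag{2}$$

Also set $\hat c_{\mathbf 1}=\hat g_f(\mathbf 1)-\hat g_f(0)$, where $f$ is the contract (1) with $\psi=0$ and $t=\hat t_0$.

**Cost probes.** Let $A_\theta=\{a\in A:S(a)\ge\theta k\}$. Let $\mathcal Z$ consist of the points of $h\mathbb Z^k$ within $\ell_\infty$-distance $1/16$ of $A_{1/2}$. Put $K=\Lambda_2\omega^2k/1024$. For $z\in\mathcal Z$ and $|t|\le4K$, define

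$$w(a)=\sum_i\sin(\omega a_i),\qquad v_z(a)=\sum_i\bigl(1-\cos(\omega(a_i-z_i))\bigr),\qquad G_{z,t}=w\cdot(t-\Lambda_2v_z).$$

Expand $G_{z,t}(a)=\sum_\xi\theta_\xi e^{\mathrm i\xi\cdot a}$. The frequencies satisfy $\|\xi\|_\infty\le2\omega$, and $\sum_\xi|\theta_\xi|\le\Theta:=k(4K+2k\Lambda_2)$. Let $\hat\varphi$ be the characteristic function of $\hat p$. Bisect the real-valued family

$$\tilde f_{z,t}(y)=2\Theta+\sum_\xi\frac{\theta_\xi}{\hat\varphi(\xi)}e^{\mathrm i\xi\cdot y},\qquad t\in[-4K,4K],\tag{3}$$

to obtain $\hat t_z$. Repeat in the reflected coordinates $y\mapsto\mathbf 1-y$, with density estimate $\hat p(-\,\cdot)$, to obtain $\hat t'_z$. The surrogate cost is

$$\hat c(a)=\max_{z\in\mathcal Z}\max\bigl\{G_{z,\hat t_z}(a),\ \hat c_{\mathbf 1}+G_{z,\hat t'_z}(\mathbf 1-a)\bigr\}.\tag{4}$$

**Planning.** Let $\mathcal X$ be the grid of mesh $1/\lceil h^{-2}\rceil$ in $A$. Partition $\mathbb R^k$ into cubes of side $h^2$. Let $\mathcal F_h$ be the contracts that are constant on each cube and vanish on the cubes missing $[-\rho-1,\rho+1]^k$. Solve

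$$\begin{aligned}\max_{x\in\mathcal X,\ f\in\mathcal F_h}\quad&\hat g_r(x)-\hat g_f(x)\\ \text{s.t.}\quad&\hat g_f(a)\le Lk+1+2\delta&&(a\in\mathcal X),\\&\hat g_f(a)-\hat c(a)\le\hat g_f(x)-\hat c(x)+8\delta&&(a\in\mathcal X).\end{aligned}\tag{5}$$

For any contract $f$, write $f^h=(1-h)f+hr$. This is again a contract.

**Algorithm 1 (TIDE).**

1. Bisect the noise probes (1) and form $\hat p$.
2. Bisect the cost probes (3) and form $\hat c$.
3. Find a solution $(\hat x,\hat f)$ of (5).
4. Post $\hat f^h$ in all remaining rounds.

If a step is undefined or gives payments outside $[0,H]$, TIDE posts the zero contract from then on. This occurs only on the failure event of the analysis.

For each $x$, problem (5) is a linear program with $\widetilde O(h^{-2k})$ variables and constraints. For fixed $k$, TIDE therefore runs in time polynomial in $1/h$, given the integrals $\hat g_r(x)$ of the known reward. Numerical errors of order $h^2$ can be absorbed into $\delta$.

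## 5 Regret Analysis

**Theorem 1 (High-probability regret).** *There is $H_0=H_0(k,L)$ such that the following holds for all $H\ge H_0$ and $T\ge2$. Under Assumptions 1 and 2, TIDE with $h=T^{-1/(k+1)}$ satisfies, with probability at least $1-\alpha$,*

$$R_T\le C\,T^{k/(k+1)}\log^{k+1}(T)\,\log(T/\alpha).$$

**Proof overview.** The two probe families determine expected payments and the agent's value to accuracy $O(h^2)$. The principal's utility is bounded below by a difference quotient of the agent's value with step $h$. The committed contract therefore loses $O(h)$ per round.

**Lemma 1 (Payment regularity).** *The first and second derivatives of $p$ have $L^1$ norm at most $C$. For Borel $f:\mathbb R^k\to[0,b]$, the function $g_f$ is $C^2$ and*

$$-Lg_f\,I\preceq\nabla^2g_f\preceq Lb\,I,\qquad \|\nabla g_f\|_2^2\le2Lb\,g_f.$$

*Sketch.* Integrate the Hessian condition against $f$ and against $b-f$.

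Let $\mathcal E$ be the event that, in every test, the average of $S(Z)$ has absolute value below $k/16$. In Lemmas 2 and 3 and Proposition 1, we assume that $H\ge H_0$ and that $h$ is below a constant.

**Lemma 2 (Noise elicitation).** *We have $\mathbb P(\mathcal E)\ge1-\alpha$. On $\mathcal E$, both $\|\hat p-p\|_1$ and $|\hat c_{\mathbf 1}-c(\mathbf 1)|$ are at most $Ch^2$.*

*Sketch.* Under (1), only $0$ and $\mathbf 1$ can be best responses. By the translation identity, adding $\psi_j$ moves the switching point in proportion to $\mathbb P(Z\in Q_j)$.

Call $f$ *moderate* if $g_f\le Lk+2$ on $A$.

**Lemma 3 (Cost elicitation).** *On $\mathcal E$, for every moderate $f$ and every $a\in A$,*

$$g_f(a)-U(f)-Ch^2\le\hat c(a)\le c(a)+Ch^2.$$

*Sketch.* At its switching point, $G_{z,t}$ touches $c$ from below. The function $g_f-U(f)$ also lies below $c$, and Lemma 1 bounds its curvature from below. Some probe matches its gradient at $a$ to within $O(h)$, which leaves a gap of $O(h^2)$. Probes of size $O(\sqrt H)$ suffice, so they fit under a large cap.

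**Lemma 4 (Robustification, after [5]).** *For every contract $f$ and every $a\in\mathrm{BR}(f^h)$,*

$$\pi(f^h,a)\ge\frac{U(f^h)-U(f)}h-h.$$

**Proposition 1 (Planning error).** *On $\mathcal E$, problem (5) is feasible, and every $a\in\mathrm{BR}(\hat f^h)$ satisfies $\pi(\hat f^h,a)\ge\mathrm{OPT}-Ch$.*

*Sketch.* Lemma 3 makes every profitable contract feasible after rounding. It also bounds the difference quotient in Lemma 4.

**Corollary 1 (Query complexity).** *For $H\ge H_0$, TIDE finds an $\varepsilon$-optimal contract with probability $1-\alpha$ in $\widetilde O(\varepsilon^{-k})$ rounds.*

**Minimax optimality.** The next result shows that the exponents cannot be improved and that some condition on $H$ is needed.

**Theorem 2 (Lower bounds).** *Let $L\ge L_0(k)$ and $r(y)=\mathbb 1\{y_1\ge0\}$. There is a known, increasing, strongly convex cost satisfying Assumption 1 for which the following hold in the worst case over Assumption 2.*

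1. *For every fixed $H\ge1$, every policy has $\mathbb ER_T=\Omega(T^{k/(k+1)})$.*
2. *For every fixed $H\ge1$, returning a contract with expected suboptimality at most $\varepsilon$ takes $\Omega(\varepsilon^{-k})$ rounds.*
3. *For $H=1$, every policy has $\mathbb ER_T=\Omega(T^{(k+1)/(k+2)})$.*

*Proof idea.* We hide $h^{-k}$ independent signs in an exponential tail of the density. Placing bonuses according to the signs saves order $h$ per round. A contract that keeps the agent's problem strongly concave reveals $O(h^2)$ nats. Any other contract reveals $O(1)$ nats and costs constant regret. At $H=1$, only the first kind exists.

**Arbitrary caps.** Polynomial learnability does not need a large cap.

**Theorem 3 (Any cap).** *Under Assumptions 1 and 2, for every $H\ge1$, some policy has $R_T=\widetilde O(T^{1-1/(4k+5)})$ with high probability.*

## 6 Discussion and Conclusion

For $L\ge L_0(k)$ and $H\ge H_0(k,L)$, Theorems 1 and 2 determine the minimax regret of the additive model up to logarithmic factors. The exponent depends only on the number of tasks, and diminishing returns play no role in it. Raising the cap enlarges the benchmark class, yet lowers the exponent, because it permits more informative experiments.

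The analysis assumes a single agent type who best responds exactly in each round. The probes need not be monotone in output, and the constants are not optimized in $k$. At $H=1$ a gap remains between Theorems 2 and 3.

# Appendix A: Proof Details

## A.1 Proof of Lemma 1

Fix a unit vector $e$ and put $q=\partial_e^2p+Lp\ge0$. Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$ that equals $1$ near the origin. Set $\chi_n(u)=\chi(u/n)$. Integration by parts gives

$$\int\chi_nq=\int p\,(\partial_e^2\chi_n+L\chi_n)\to L.$$

By Fatou's lemma, $\int q\le L$, so $\|\partial_e^2p\|_1\le2L$. Mixed derivatives are bounded by polarization. Taylor's formula

$$\partial_ep(u)=p(u+e)-p(u)-\int_0^1(1-s)\,\partial_e^2p(u+se)\,ds$$

gives $\|\partial_ep\|_1\le2+L$.

Thus $p\in W^{2,1}$, and $g_f(a)=\int f(y)p(y-a)\,dy$ is $C^2$, with derivatives taken under the integral. Assumption 2 gives $\nabla^2g_f\succeq-Lg_fI$. Applying this to $b-f$ gives $\nabla^2g_f\preceq LbI$. Finally,

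$$0\le g_f\Bigl(a-\frac{\nabla g_f(a)}{Lb}\Bigr)\le g_f(a)-\frac{\|\nabla g_f(a)\|_2^2}{2Lb}.\qquad\square$$

## A.2 Proof of Lemma 2

**Tests and bisection.** The variable $S(Z)$ is centered and subexponential. The number of tests is fixed in advance and polynomial in $1/h$. Bernstein's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-\alpha$.

Let $t^*$ lie in the parameter interval of a family. Say that the family *switches at $t^*$ with tolerance $\tau$* if both of the following hold:

- For $t>t^*+\tau$, every best response has $S(a)\ge k/4$.
- For $t<t^*-\tau$, every best response has $S(a)\le k/8$.

On $\mathcal E$, a "high" report then implies $t\ge t^*-\tau$, and a "low" report implies $t\le t^*+\tau$. Bisection therefore returns $t^*$ to within $\tau+h^2/|J|$.

**Only the corners are chosen.** The contracts (1) take values in $[0,1+4\Lambda_1]$, so we require $H_0\ge1+4\Lambda_1$. Jensen's inequality gives $\mathbb E\|Z\|_1\le L$. Hence $\zeta(s)=\mathbb Ee^{\mathrm i\omega(s+S(Z))}$ satisfies $|\zeta(s)-1|\le\omega(k+L)=1/8$ on $[0,k]$.

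The agent's utility under (1) is $F(a)+\Lambda_1P_t(S(a))$, where $F=g_\psi-c$ and $P_t=2-\operatorname{Re}\zeta+t\operatorname{Im}\zeta$. Since $\zeta'=\mathrm i\omega\zeta$,

$$P_t'=\omega(\operatorname{Im}\zeta+t\operatorname{Re}\zeta),\qquad P_t''=\omega^2(\operatorname{Re}\zeta-t\operatorname{Im}\zeta)\ge\omega^2/2.$$

By Lemma 1, $F$ is $3L$-Lipschitz in $\ell_1$. If $S(a)=\theta k$, then $\|a\|_1=\theta k$ and $\|\mathbf 1-a\|_1=(1-\theta)k$. Therefore

$$F(a)\le(1-\theta)F(0)+\theta F(\mathbf 1)+6Lk\,\theta(1-\theta),$$

$$\Lambda_1P_t(\theta k)\le\Lambda_1\bigl[(1-\theta)P_t(0)+\theta P_t(k)\bigr]-7.5Lk^2\,\theta(1-\theta).$$

Adding these shows that no $a$ with $0<\theta<1$ is a best response.

**Switching points.** The utility of $\mathbf 1$ minus that of $0$ is affine in $t$. Its slope is

$$\mu=\Lambda_1\bigl(\operatorname{Im}\zeta(k)-\operatorname{Im}\zeta(0)\bigr)\in[\Lambda_1\omega k/2,\ \Lambda_1\omega k],$$

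which does not depend on $\psi$. We have $P_1'\ge\omega/2$, $P_{-1}'\le-\omega/2$ and $\Lambda_1\omega k/2>3Lk$. So the difference vanishes at some $t_\psi\in(-1,1)$, where the family switches with tolerance zero. The translation identity gives

$$m_j:=\mathbb P(Z\in Q_j)=\mu(t_0-t_{\psi_j}).$$

Put $d_j=\mu(\hat t_0-\hat t_{\psi_j})_+$ for $j\in J$ and $d_j=0$ otherwise. On $\mathcal E$, we have $|d_j-m_j|\le2\mu h^2/|J|$ for $j\in J$. Markov's inequality gives $\sum_{j\notin J}m_j\le h^2$. Thus $\|d-m\|_1\le Ch^2$. Normalization at most doubles this error, so $\|\hat m-m\|_1\le Ch^2$.

**Interpolation.** Define $\mathcal Iq=\sum_{j\in\mathbb Z^k}\bigl(\int_{Q_j}q\bigr)h^{-k}B(\cdot/h-j)$. This operator reproduces affine functions. Let $Q=h(j+[0,1]^k)$, and let $Q^*$ be the concentric cube of side $2h$. Then $\|\mathcal Iq\|_{L^1(Q)}\le\|q\|_{L^1(Q^*)}$.

The Bramble–Hilbert lemma [3] provides an affine $\ell$ with $\|p-\ell\|_{L^1(Q^*)}\le Ch^2\|\nabla^2p\|_{L^1(Q^*)}$. Also, $\|\mathcal Ip-p\|_{L^1(Q)}\le2\|p-\ell\|_{L^1(Q^*)}$. Almost every point lies in $2^k$ of the cubes $Q^*$. Summing and using Lemma 1 gives $\|\mathcal Ip-p\|_1\le Ch^2$. Since $\|\hat p-\mathcal Ip\|_1\le\|\hat m-m\|_1$, the density bound follows.

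Finally, indifference under $f=f_{0,t_0}$ says that $c(\mathbf 1)=g_f(\mathbf 1)-g_f(0)$. Replacing $(p,t_0)$ by $(\hat p,\hat t_0)$ changes the right side by at most $Ch^2$. $\square$

## A.3 Proof of Lemma 3

We first analyze the unreflected probes. About the cost we use only that it is $L$-Lipschitz and that $c(0)=0$, so the argument will also apply after reflection. For $a\in A$ and $z\in[-1,2]^k$,

$$\frac{\omega S(a)}2\le w(a)\le\omega S(a),\qquad \frac{\omega^2}4\|a-z\|_2^2\le v_z(a)\le\frac{\omega^2}2\|a-z\|_2^2,\qquad \nabla^2v_z(a)\succeq\frac{\omega^2}2I.$$

In particular, $|c/w|\le2L/\omega$ on $A\setminus\{0\}$.

**Choice of constants.** Let $f$ be moderate, and put $\gamma=g_f-U(f)$. Then $\gamma\le c$ on $A$. By Lemma 1, the following hold on $A$:

$$|\gamma|\le2Lk+2,\qquad \|\nabla\gamma\|_2^2\le2LH(Lk+2),\qquad \nabla^2\gamma\succeq-L(Lk+2)I.$$

On $A_{1/4}$ we have $w\ge\omega k/8$, so $1/w$ is positive and has bounded derivatives. By the product rule, $\Gamma=\gamma/w$ satisfies

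$$\|\nabla\Gamma\|_\infty\le M,\qquad\nabla^2\Gamma\succeq-MI\qquad\text{on }A_{1/4},$$

where $M=C_1\sqrt H$ and $C_1$ depends only on $k,L$.

Choose $C_2(k,L)$ so that $\Lambda_2\omega^2\ge64M$ and $K\ge2L/\omega$ for all $H\ge1$. Then $\Theta/\sqrt H$ depends only on $k,L$. We can therefore choose $H_0(k,L)$ so that $4\Theta\le H$ whenever $H\ge H_0$.

**The probes are valid.** Let $\varphi$ be the characteristic function of $p$. For $\|\xi\|_\infty\le2\omega$, we have $|\varphi(\xi)-1|\le2\omega L\le1/4$. Lemma 2 gives $|\hat\varphi-\varphi|\le Ch^2$, so $|\hat\varphi(\xi)|\ge1/2$. Hence (3) takes values in $[0,4\Theta]$. Its expected payment is

$$2\Theta+\sum_\xi\theta_\xi\frac{\varphi(\xi)}{\hat\varphi(\xi)}e^{\mathrm i\xi\cdot a},$$

which is uniformly within $e_h:=Ch^2$ of $2\Theta+G_{z,t}(a)$. So every best response maximizes $u=G_{z,t}-c$ up to an error $2e_h$.

**Switching points.** Define

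$$\Phi_z=c/w+\Lambda_2v_z,\qquad t_z=\inf_{A\setminus\{0\}}\Phi_z.$$

Then $u(0)=0$, and $u=w\cdot(t-\Phi_z)$ elsewhere.

Evaluating $\Phi_z$ at a point of $A_{1/2}$ within $\ell_\infty$-distance $1/16$ of $z$ gives $t_z\le K+2K$. Also $t_z\ge-K$. If $0<S(a)<k/4$, then $S(z)-S(a)\ge3k/16$, so $\|a-z\|_2^2\ge9k/256$ and $\Phi_z(a)\ge8K$. It follows that the infimum is attained in $A_{1/4}$, and that $u\le0$ outside $A_{1/4}$ whenever $|t|\le4K$.

Set $\tau=32e_h/(\omega k)$.

- If $t>t_z+\tau$, then $\max u\ge\omega k\tau/8=4e_h$. Every best response therefore lies in $A_{1/4}$.
- If $t<t_z-\tau$, then $u\le-\tau w$ and $\max u=0$. Every best response has $\tau w(a)\le2e_h$, and hence $S(a)\le k/8$.

The family thus switches at $t_z$ with tolerance $\tau$, and $|\hat t_z-t_z|\le Ch^2$ on $\mathcal E$. By the definition of $t_z$,

$$G_{z,t_z}\le c\quad\text{on }A.\tag{6}$$

**Approximate tangency.** Fix a moderate $f$ and $x\in A_{1/2}$. Since $|\partial_i\Gamma(x)|/(\Lambda_2\omega)\le\omega/64$, the equations

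$$\partial_i\Gamma(x)+\Lambda_2\omega\sin\bigl(\omega(x_i-z_i')\bigr)=0,\qquad i=1,\dots,k,$$

have a solution with $\|z'-x\|_\infty\le1/32$. Round $z'$ to the nearest $z\in h\mathbb Z^k$. For $h\le1/16$ we have $z\in\mathcal Z$.

The function $\Gamma+\Lambda_2v_z$ is $(\Lambda_2\omega^2/4)$-strongly convex on the convex set $A_{1/4}$. Its gradient at $x$ has norm at most $\Lambda_2\omega^2\sqrt k\,h$. Since $c/w\ge\Gamma$,

$$t_z\ge\min_{A_{1/4}}(\Gamma+\Lambda_2v_z)\ge\Gamma(x)+\Lambda_2v_z(x)-2\Lambda_2\omega^2kh^2.$$

Rearranging and multiplying by $w(x)$ gives

$$G_{z,t_z}(x)\ge g_f(x)-U(f)-Ch^2.\tag{7}$$

**Reflection.** In reflected coordinates the noise is $-Z$, the cost is $a'\mapsto c(\mathbf 1-a')-c(\mathbf 1)$, and the agent's value is $U(f)+c(\mathbf 1)$. Let $t'_z$ be the corresponding switching points. The same argument shows that the functions $c(\mathbf 1)+G_{z,t'_z}(\mathbf 1-\cdot)$ satisfy (6). It also shows that one of them satisfies (7) at each $x$ with $S(x)\le k/2$.

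Replacing $t_z$, $t'_z$ and $c(\mathbf 1)$ by their estimates changes each function by at most $Ch^2$. Taking the maximum in (4) proves both inequalities. $\square$

## A.4 Proof of Lemma 4

For $a\in\mathrm{BR}(f^h)$,

$$U(f^h)=g_f(a)-c(a)+h\,\pi(f,a)\le U(f)+h\,\pi(f,a).$$

Also $\pi(f^h,a)=(1-h)\pi(f,a)\ge\pi(f,a)-h$, because $\pi\le1$. $\square$

## A.5 Proofs of Proposition 1, Theorem 1 and Corollary 1

Choose $C_3$ so that the following hold on $\mathcal E$ with $\delta=C_3h^2$.

- **(a)** Every contract $f$, including $r$, has $|\hat g_f-g_f|\le\delta$.
- **(b)** Both inequalities of Lemma 3 hold with error $\delta$.
- **(c)** Rounding $a\in A$ to $\mathcal X$ changes $c$ and every $g_f$ by at most $\delta$.
- **(d)** Every contract $f$ has some $\bar f\in\mathcal F_h$ with $|g_f-g_{\bar f}|\le\delta$ on $A$.

Items (a)–(c) follow from Lemmas 1–3 and Assumption 1. For (d), average $f$ on each retained cube. The $L^1$ Poincaré inequality bounds the error on these cubes by $CHh^2\|\nabla p\|_1$. The remaining cubes have total probability at most $h^2$.

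**Feasibility.** Take any $f^*$ and $a^*\in\mathrm{BR}(f^*)$ with $\pi^*:=\pi(f^*,a^*)\ge0$. The zero contract shows that such pairs exist. Then $g_{f^*}(a^*)\le1$, so $g_{f^*}\le U(f^*)+c\le1+Lk$ on $A$. In particular, $f^*$ is moderate.

Let $x$ be the rounding of $a^*$, and let $\bar f$ be given by (d). The first constraint of (5) holds by (a) and (d). For $a\in\mathcal X$, items (a)–(d) give

$$\hat g_{\bar f}(a)-\hat c(a)\le U(f^*)+3\delta,\qquad \hat g_{\bar f}(x)-\hat c(x)\ge U(f^*)-5\delta.$$

So $(x,\bar f)$ is feasible, and its objective value is at least $\pi^*-5\delta$. Taking the supremum over $(f^*,a^*)$ and using (a), we obtain

$$\pi(\hat f,\hat x)\ge\mathrm{OPT}-7\delta.$$

**The committed contract.** The first constraint, (a) and (c) give $g_{\hat f}\le Lk+1+4\delta$ on $A$. For $\delta\le1/4$, both $\hat f$ and $\hat f^h$ are therefore moderate. Items (a)–(c) and the second constraint give

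$$U(\hat f)\le\max_{a\in\mathcal X}\{\hat g_{\hat f}(a)-\hat c(a)\}+4\delta\le g_{\hat f}(\hat x)-\hat c(\hat x)+13\delta.$$

Item (b), applied to $\hat f^h$, gives

$$U(\hat f^h)\ge g_{\hat f}(\hat x)+h\,\pi(\hat f,\hat x)-\hat c(\hat x)-\delta.$$

By Lemma 4, every best response to $\hat f^h$ earns the principal at least $\mathrm{OPT}-7\delta-14\delta/h-h$. This proves Proposition 1.

**Counting rounds.** TIDE runs $1+|J|+2|\mathcal Z|=O(h^{-k}\log^k(1/h))$ bisections. Each uses $O(\log(1/h))$ tests of $O(\log(1/(h\alpha)))$ rounds. Any round has regret at most $H+1$. Hence, on $\mathcal E$,

$$R_T\le Ch^{-k}\log^{k+1}(1/h)\log\frac1{h\alpha}+ChT.$$

Taking $h=T^{-1/(k+1)}$ proves Theorem 1, with bounded $T$ absorbed into $C$. Taking $h=\varepsilon/C$ proves Corollary 1. $\square$

## A.6 Proof of Theorem 2

In this proof, $C$ depends only on $k$ and $H$, and $C_k$ depends only on $k$. Neither depends on the parameters $\kappa$ and $h$ below.

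**Base density.** Let $V(u)=(3+6u^2-u^4)/8$ for $|u|\le1$ and $V(u)=|u|$ otherwise. Set $\lambda=60$ and $W(u)=\lambda^2(V(u/\lambda)-V(0))$. Then $W$ is even and $C^2$, and

$$0\le W''\le\tfrac32,\qquad|W'|\le\lambda,\qquad W'=\lambda\text{ on }[\lambda,\infty),\qquad W'\ge1\text{ on }[1,\infty).$$

Let $q$ be the density proportional to $e^{-W}$. Since $1\le\int e^{-W}\le4$, we have $1/10\le q\le1$ on $[0,1]$. Put $p_0(u)=\prod_iq(u_i)$ and $F(x)=\int_{-x}^\infty q$. The expected reward at effort $a$ is $F(a_1)$.

**Cost.** For a small $s\in(0,1/4]$, fixed below, let $c(a)=\sum_ic_1(a_i)$, where $c_1(0)=0$ and

$$c_1'(x)=\lambda\Bigl(F(x)-F(0)+\frac{x(x-2s)}{40}\Bigr).$$

On $[0,1]$ we have $c_1''\ge3$ and $0=c_1'(0)\le c_1'\le62$. With $v_0=F(0)+s^2/40$,

$$F(x)-c_1'(x)/\lambda=v_0-(x-s)^2/40.\tag{8}$$

**Perturbations.** Let $1/h$ be an integer. Divide $D=[\lambda+1,\lambda+2]^k$ into $N=h^{-k}$ cubes with centers $u_j$. Fix a nonzero, smooth, even function $b$ supported in $(-\frac12,\frac12)^k$, with $\int b=0$. For $\sigma\in\{\pm1\}^N$, define

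$$p_\sigma(u)=p_0(u)+\kappa h^2\sum_j\sigma_j\,b\Bigl(\frac{u-u_j}h\Bigr).$$

We also allow the index $\sigma=0$. The density $p_0$ is bounded below on $D$ and satisfies $\nabla^2p_0\succeq-\frac32p_0I$. So for all $\kappa$ below a constant depending on $k$,

$$\tfrac12p_0\le p_\sigma\le2p_0,\quad|\partial_1(p_\sigma-p_0)|\le p_0,\quad\|\nabla\log p_\sigma\|_2\le C_k,\quad-2p_\sigma I\preceq\nabla^2p_\sigma\preceq C_kp_\sigma I.\tag{9}$$

Each $p_\sigma$ is a centered density, and Assumptions 1 and 2 hold for $L\ge L_0(k)$. The expected reward is still $F(a_1)$, because the perturbation has integral zero and is supported in $\{u_1>0\}$.

Write $g_f^\sigma$ for the expected payment under $p_\sigma$, and put $\Delta=g_f^\sigma-g_f^0$. For every contract,

$$|\Delta|\le C\kappa h^2,\qquad\|\nabla\Delta\|_2\le C\kappa h,\qquad\|\nabla^2\Delta\|\le C\kappa.\tag{10}$$

**An upper bound on utility.** Since $W'\le\lambda$, we have $\partial_1g_f^0\le\lambda g_f^0$. Every best response $a$ under $p_\sigma$ satisfies

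$$\lambda g_f^0(a)+\partial_1\Delta(a)\ge c_1'(a_1).$$

For $a_1>0$ this follows from first-order optimality. For $a_1=0$ the right side is zero, and the left side is nonnegative by (9). Combining with (8),

$$\pi^\sigma(f,a)\le v_0-\frac{(a_1-s)^2}{40}+\frac{\partial_1\Delta(a)}\lambda-\Delta(a).\tag{11}$$

Equality holds if $0<a_1<1$ and $\partial_1g_f^0(a)=\lambda g_f^0(a)$.

**Stable contracts.** Call $f$ *stable* if $\nabla^2g_f^\sigma\preceq2I$ on $A$ for every $\sigma$, including $\sigma=0$. This property does not depend on the true $\sigma$. By (9) and the argument of Lemma 1, every contract with values in $[0,1]$ is stable.

Under a stable contract the agent's objective is $1$-strongly concave. Its unique maximizer $a^\sigma(f)$ therefore satisfies $\|a^\sigma(f)-a^0(f)\|_2\le C\kappa h$, by (10). Since $\Delta$ is linear in $\sigma$, we can write

$$\partial_1\Delta(a^0(f))/\lambda=\sum_j\sigma_j\ell_j(f),\qquad|\ell_j(f)|\le C\kappa h/N.$$

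By (10) and (11),

$$\pi^\sigma(f,a^\sigma(f))\le v_0+\sum_j\sigma_j\ell_j(f)+C(\kappa^2h+h^2).\tag{12}$$

**Unstable contracts.** If $f$ is unstable, (9) gives $g_f^{\sigma'}(a')\ge2/C_k$ for some $\sigma'$ and some $a'\in A$. The ratios $p_\sigma(y-a)/p_{\sigma'}(y-a')$ are uniformly bounded below, again by (9). Hence $g_f^\sigma\ge\gamma_0$ on $A$ for every $\sigma$, where $\gamma_0\in(0,1]$ depends only on $k$.

Require $s\le\gamma_0/4$. If a best response has $a_1\le\gamma_0/2$, the principal's utility is at most $F(0)+a_1-\gamma_0\le v_0-\gamma_0/2$. Otherwise, (11) bounds it by $v_0-\gamma_0^2/640+C\kappa h$. For small $h$, in either case,

$$\pi^\sigma(f,a)\le v_0-\gamma_1,\qquad\gamma_1:=\gamma_0^2/1000.\tag{13}$$

**A contract that uses the signs.** Let $E_\sigma=\{u\in D:\partial_1(p_\sigma-p_0)(u)<0\}$. Since $\partial_1b$ takes both signs, $\int_{E_\sigma}p_0\ge\gamma_2$ for some $\gamma_2(k)>0$. Fix $s=\min\{\gamma_0/4,\gamma_2\}$ and $x^\circ=s\mathbf 1$. Define

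$$f_\sigma(y)=\beta\,\mathbb 1\{y-x^\circ\in E_\sigma\},\qquad\beta=\frac{c_1'(s)}{\lambda\int_{E_\sigma}p_0}.$$

Since $3s\le c_1'(s)\le\lambda s$, we have $3s/\lambda\le\beta\le1$. In particular, $f_\sigma$ is stable.

For $a\in A$ and $y$ in the support of $f_\sigma$, every coordinate of $y-a$ is at least $\lambda$. Hence $\nabla g^0_{f_\sigma}=\lambda g^0_{f_\sigma}\mathbf 1$ on $A$. At $x^\circ$ this equals $\nabla c(x^\circ)$, so $a^0(f_\sigma)=x^\circ$. For small $h$, the response $a^\sigma(f_\sigma)$ is interior, and (11) holds with equality. Moreover,

$$\partial_1\Delta(x^\circ)=\tfrac12\beta\kappa h\,\|\partial_1b\|_1.$$

With (10), this gives, for some $\eta_0(k)>0$,

$$\mathrm{OPT}_\sigma\ge v_0+2\eta_0\kappa h-C(\kappa^2h+h^2).\tag{14}$$

Fix $\kappa$ so small that, for all small $h$, the error terms in (12) and (14) total at most $\eta_0\kappa h$. Put $\eta_1=\eta_0\kappa$. Then:

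- A stable contract has regret at least $\eta_1h-\sum_j\sigma_j\ell_j(f)$.
- An unstable contract has regret at least $\gamma_1\ge\eta_1h$.

**Information.** Draw $\sigma$ uniformly from $\{\pm1\}^N$, and fix any tie-breaking rule that depends only on $\sigma$ and the contract. Let $\mathcal H_t$ consist of the policy's random seed and the first $t$ outputs. Let $n_{\rm u}$ be the expected number of unstable rounds.

In a stable round, compare the output law with $p_0(\cdot-a^0(f_t))$. The log-likelihood ratio is uniformly $O(h)$, so the Kullback–Leibler divergence is $O(h^2)$. In an unstable round, compare it with $p_0$. The divergence is then $O(1)$ by (9). Both reference laws are determined by $\mathcal H_{t-1}$, so the chain rule for mutual information gives

$$\mathsf I:=\mathsf I(\sigma;\mathcal H_T)\le C(n_{\rm u}+Th^2).$$

Pinsker's inequality and independence of the signs give, for $t\le T$,

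$$\sum_j\mathbb E\bigl[\mathbb E[\sigma_j\mid\mathcal H_t]^2\bigr]\le2\sum_j\mathsf I(\sigma_j;\mathcal H_t)\le2\mathsf I.$$

By the Cauchy–Schwarz inequality, any contract chosen from $\mathcal H_t$ therefore has expected regret at least

$$h\Bigl(\eta_1-C\sqrt{(n_{\rm u}+Th^2)/N}\Bigr).\tag{15}$$

Choose $\eta>0$ so that (15) is at least $\eta_1h/2$ whenever $n_{\rm u}+Th^2\le2\eta N$. Regret is nonnegative in every round, so also $\mathbb ER_T\ge\gamma_1n_{\rm u}$.

**Conclusion.**

1. Take $1/h=\lceil T^{1/(k+1)}\rceil$. For large $T$, we have $Th^2\le hN\le\eta N$. Either $n_{\rm u}>\eta N$, and then $\mathbb ER_T\ge\gamma_1\eta N$, or (15) gives $\mathbb ER_T\ge\eta_1hT/2$. Both bounds are $\Omega(T^{k/(k+1)})$.
2. Take $1/h=\lfloor\eta_1/(4\varepsilon)\rfloor$. After $T\le\eta N$ rounds, (15) shows that the returned contract has expected suboptimality at least $2\varepsilon$.
3. If $H=1$, every contract is stable and $n_{\rm u}=0$. Take $1/h=\lceil(T/\eta)^{1/(k+2)}\rceil$. Then (15) gives $\mathbb ER_T\ge\eta_1hT/2=\Omega(T^{(k+1)/(k+2)})$.

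Each bound holds on average over $\sigma$, and hence for some $\sigma$. $\square$

## A.7 Proof of Theorem 3

All estimates below hold simultaneously with high probability, with the logarithms from union bounds included in $\widetilde O$. Items (c) and (d) of Appendix A.5 hold for every $H\ge1$.

**Noise.** Post $(1-\sin(\omega S(y)))/2$. Its expected payment is $(1-\operatorname{Im}\zeta(S(a)))/2$, which is strictly decreasing in $S(a)$. Since $c\ge0=c(0)$, the agent chooses $0$ and the principal observes $Z$.

After $\widetilde O(h^{-k-4})$ rounds, the empirical frequencies of the cubes $Q_j$, $j\in J$, have total error at most $h^2$. Normalize them and use them in (2). The interpolation argument of Appendix A.2 gives $\|\hat p-p\|_1\le Ch^2$.

**Candidates.** Identify $\mathcal F_h$ with $[0,H]^d$, where $d=\widetilde O(h^{-2k})$. For each $x\in\mathcal X$, consider the convex function

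$$\Psi_x(f)=U(f)-(1-h)\hat g_f(x).$$

When $f$ is posted, the indicator vector of the cube containing $Y$ has a conditional mean that is a subgradient of $U$ at $f$. This gives stochastic subgradients of $\Psi_x$ with norm at most $2$.

Projected online gradient descent has regret $O(H\sqrt{dn})$ over $n$ steps on this cube [17]. By Azuma's inequality and convexity, its average iterate $f_x$ minimizes $\Psi_x$ to within $h^2$ after $\widetilde O(dh^{-4})$ rounds.

Choose $f^*$ and $a^*\in\mathrm{BR}(f^*)$ with $\pi(f^*,a^*)\ge\mathrm{OPT}-h$. Let $x$ be the rounding of $a^*$. Comparing $f_x$ with the approximation of $f^*$ from (d) gives

$$U(f_x)-(1-h)g_{f_x}(a^*)\le h\,g_{f^*}(a^*)-c(a^*)+Ch^2.$$

Consequently,

$$U(f_x^h)\ge(1-h)g_{f_x}(a^*)+h\,g_r(a^*)-c(a^*)\ge U(f_x)+h\,\pi(f^*,a^*)-Ch^2.$$

By Lemma 4, every best response to $f_x^h$ earns the principal at least $\mathrm{OPT}-Ch$.

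**Selection.** Post each candidate $f_x^h$ for $\widetilde O(h^{-2})$ rounds. Let $f$ be the one with the highest average realized utility. By Azuma's inequality, some $a\in\mathrm{BR}(f)$ has $\pi(f,a)\ge\mathrm{OPT}-Ch$. Since $U(f^h)\ge U(f)+h\,\pi(f,a)$, Lemma 4 extends this guarantee, with a larger $C$, to every best response to $f^h$. Commit to $f^h$.

There are $O(h^{-2k})$ candidates, so exploration takes $\widetilde O(h^{-4k-4})$ rounds. The regret is $\widetilde O(h^{-4k-4})+ChT$. Taking $h=T^{-1/(4k+5)}$ completes the proof. $\square$
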